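\documentclass[12pt,fleqn,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\LL}{\mathrm{L}^2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vertk}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\bewend}{\hspace*{2mm}\rule{3mm}{3mm}\medskip}

\begin{document}
\begin{center}
{\LARGE\sc The Henze--Jim\'enez-Gamero--Meintanis tests for multinormality:
an exact weight condition and limit laws for every $\gamma>0$\par}
\end{center}
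\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} Henze, Jim\'enez-Gamero and Meintanis based a
quadratic and a linear test statistic for $d$-variate normality on the product of
the empirical cosine transform and the empirical moment generating function. They
obtained a Gaussian limit for this product in the $\LL$-space with weight
$\exp(-\gamma|t|^2)$, $\gamma>1$. We give a necessary and sufficient condition for
this convergence within a large class of weights. From dimension five on, it is
strictly stronger than the existence of the Gaussian limit. We then find the limit
null distributions of both statistics for every $\gamma>0$ and every $d$. The
critical values are $\gamma=1$ and $\gamma=1/2$, where normal limits give way to
L\'evy and Cauchy limits as $d$ increases. Finally, the quadratic test is consistent
against all absolutely continuous alternatives if, and only if, $\gamma>2/3$, or
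$\gamma=2/3$ and $d=1$. This settles a conjecture of these authors.\par}

\medskip\noindent AMS classification numbers: 62H15, 62G20, 60F05.

\section{Introduction}
Let $X$ be a centered, non-degenerate random vector in $\RR^d$ with cosine transform
$R_X(t)=\E\cos(t^\top X)$, and suppose that its moment generating function (MGF)
$M_X(t)=\E\exp(t^\top X)$ is finite everywhere. Building on Volkmer \cite{vo},
Henze, Jim\'enez-Gamero and Meintanis \cite[Corollary 2.2]{hjm} showed that
\begin{equation}\label{char}
R_XM_X\equiv1\ \text{ on }\RR^d\quad\Longleftrightarrow\quad X\text{ is normal}.
\end{equation}
They turned (\ref{char}) into two statistics $T_{n,\gamma}$ and
$\widetilde T_{n,\gamma}$, which involve the weight $\exp(-\gamma|t|^2)$ and are
defined for each $\gamma>0$. Their main result, Theorem 5.1, is a Hilbert space
central limit theorem (CLT) that requires $\gamma>1$. They also proved consistency
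against alternatives with a finite MGF and conjectured that this restriction is
unnecessary. The survey \cite[\S2.3]{eh} reports the same range of $\gamma$ and
repeats the conjecture, and we know of no later progress on either point. The
null theory for the MGF tests in \cite{hk,hj}, and the recent spectral results
\cite{eehor,gpt} for tests based on the characteristic function, likewise concern
Gaussian limit processes.

We determine when the CLT of \cite{hjm} holds and what replaces it for small
$\gamma$. The closest results outside the Gaussian regime come from the random
energy model. There, a sum of exponentials of univariate normal variables, at an
argument of order $\sqrt{\log n}$, passes from normal to stable fluctuations, see
\cite{bkl} for real and \cite{kk} for complex arguments. From that work we take
the idea of cutting the sample at the level of its extremes. Our problem concerns
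a \emph{product} of two dependent sums, integrated over $\RR^d$, with estimated
parameters. Each extreme observation creates a peak in the weighted empirical MGF,
and this peak is multiplied by the sampling noise of the cosine transform. The
limits are therefore Poisson series, in the sense of \cite{lwz}, whose coefficients
are functionals of a stationary Gaussian field.

Section \ref{s2} recalls the statistics. Section \ref{s3} gives the exact condition
for the CLT, and Section \ref{s4} the limit laws for all $\gamma$. Consistency is
the subject of Section \ref{s5}, and Section \ref{s6} concludes. The null limits are
proved in Section \ref{s7}.

We write $|\cdot|$ for the Euclidean norm, $\kappa_d$ for the volume of the unit
ball, and $\psi(t)=\exp(-|t|^2/2)$. Unspecified integrals, the norms $\|\cdot\|_p$
and the inner product $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure, and
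$\|f\|_*=\|f\|_1+\|f\|_2$. The letter $c$ denotes positive constants that do not
depend on $n$. The dimension is fixed, and $n\to\infty$.

\section{The test statistics}\label{s2}
Let $X,X_1,X_2,\ldots$ be i.i.d.\ with an absolutely continuous law, and let $H_0$
be the hypothesis that this law is normal. For $n>d$, put
$\overline X_n=n^{-1}\sum_jX_j$,
$S_n=n^{-1}\sum_j(X_j-\overline X_n)(X_j-\overline X_n)^\top$ and
$Y_{n,j}=S_n^{-1/2}(X_j-\overline X_n)$. With
\[
R_n(t)=\frac1n\sum_{j=1}^n\cos(t^\top Y_{n,j}),\quad
M_n(t)=\frac1n\sum_{j=1}^n\e^{t^\top Y_{n,j}},\quad U_n=\sqrt n\,(R_nM_n-1)
\]
and $w_\gamma(t)=\exp(-\gamma|t|^2)$, the statistics of \cite{hjm} are
\[
T_{n,\gamma}=\int U_n^2w_\gamma,\qquad \widetilde T_{n,\gamma}=\int U_nw_\gamma.
\]
Under $H_0$, the joint law of the $Y_{n,j}$ is free of parameters, and we take
$X\sim{\rm N}_d(0,{\rm I}_d)$. Theorem 5.1 of \cite{hjm} states that then
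$U_n\vertk W$ in $\LL(w_\gamma)$ for $\gamma>1$, where $W$ is the continuous centered
Gaussian process with covariance kernel
\[
C(s,t)=\e^{s^\top t}+\cosh(s^\top t)+2\cos(s^\top t)-s^\top t-4.
\]

\section{Asymptotic null distribution for general weights}\label{s3}
\begin{thm}\label{t1}{\rm(Exact condition for convergence of $U_n$)}\\
Let $w(t)=\e^{-|t|^2}v(|t|)$, where $v:[0,\infty)\to(0,\infty)$ is nonincreasing.
Under $H_0$, the sequence $U_n$ converges in distribution in $\LL(w)$ if, and only if,
\[
{\rm(i)}\ \ \int v(|t|)\dd t<\infty\qquad\text{and}\qquad
{\rm(ii)}\ \ \lim_{x\to\infty}x^{2d-4}v(x)=0.
\]
In that case the limit is $W$.
\end{thm}

\begin{rem}\rm
The choice $v(x)=\e^{-(\gamma-1)x^2}$, $\gamma>1$, gives Theorem 5.1 of \cite{hjm}.
Condition (i) says that $\int C(t,t)w(t)\dd t<\infty$, so that the linearization of
$U_n$ obeys the CLT in $\LL(w)$. It implies $x^dv(x)\to0$, and hence (ii) if
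$d\le4$. If $d\ge5$ and $v(x)=(1+x)^{-\beta}$ with $d<\beta\le2d-4$, the
linearization converges but $U_n$ does not. In the preprint version of \cite{hjm},
the product remainder is discarded because its two factors are tight in $\LL$. A
further estimate is needed at that point, and our proof supplies it.
\end{rem}

\section{Asymptotic null distribution for every $\gamma$}\label{s4}
Define $r=r_n>0$ by $\PP(\chi^2_d>r^2)=1/n$, and put $a_d=2^{1-d/2}/\Gamma(d/2)$.
Since $\PP(\chi_d^2>x^2)\sim a_dx^{d-2}\e^{-x^2/2}$, we have $r^2\sim2\log n$ and
\begin{equation}\label{bn}
b_{n,\alpha}:=n^{-1}\e^{r^2/(2\alpha)}\sim n^{1/\alpha-1}(a_dr^{d-2})^{1/\alpha},
\qquad0<\alpha\le1.
\end{equation}
Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on
$(0,\infty)$, let $\iota_1,\iota_2,\ldots$ be symmetric random signs, and let
$Z_1,Z_2,\ldots$ be continuous centered Gaussian fields on $\RR^d$ with covariance
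$\psi(s-t)/2$, all independent. Put
\[
Q_k=\int Z_k^2\psi^{2\alpha},\qquad
H_k=\int Z_k\psi^\alpha\sim{\rm N}\big(0,\tfrac12(2\pi)^d(\alpha^2+2\alpha)^{-d/2}\big).
\]
For $d\ge2$ and $\alpha\le1$, let
\begin{equation}\label{ser}
\Lambda_\alpha=\sum_k\Gamma_k^{-2/\alpha}Q_k,\qquad
\widetilde\Lambda_\alpha=\sum_k\Gamma_k^{-1/\alpha}H_k.
\end{equation}
For $d=1$ and $\alpha<1$, let
\begin{equation}\label{ser1}
\Lambda_\alpha=(\Theta_+^2+\Theta_-^2)Q_1,\quad
\widetilde\Lambda_\alpha=(\Theta_++\Theta_-)H_1,\quad
\Theta_\pm=\sum_{k:\,\iota_k=\pm1}\Gamma_k^{-1/\alpha}.
\end{equation}
These series converge almost surely because $\Gamma_k\sim k$. If $d\ge2$, Campbell's
formula gives, for $u>0$,
\begin{equation}\label{camp}
\begin{split}
-\log\E\e^{-u\Lambda_\alpha}&=u^{\alpha/2}\,\Gamma(1-\alpha/2)\,\E Q_1^{\alpha/2},\\
-\log\E\e^{\ii u\widetilde\Lambda_\alpha}&=u^\alpha\,\E|H_1|^\alpha
\int_0^\infty x^{-\alpha}\sin x\dd x.
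\end{split}
\end{equation}
Thus $\Lambda_\alpha$ is then positive stable of index $\alpha/2$, and
$\widetilde\Lambda_\alpha$ is symmetric stable of index $\alpha$. Below, $N$ is
standard normal, $\mathcal C$ is standard Cauchy and independent of $N$, and
\[
m_n=\kappa_d\Big\{\Big(\frac12+\frac1{2^d}\Big)r^d-\frac{d}{2\sqrt\pi}\,r^{d-1}\Big\}.
\]

\begin{thm}\label{t2}{\rm(The quadratic statistic)} Under $H_0$, the following hold.
\begin{enumerate}
\item[a)] If $0<\gamma<1$, then $T_{n,\gamma}/b_{n,\gamma}^2\vertk\Lambda_\gamma$.
\item[b)] If $d\le2$, then
$(T_{n,1}-m_n)/r^{d/2}\vertk{\rm N}\big(0,(1+2^{2-d})\pi^{d/2}\kappa_d\big)$.
\item[c)] If $d\ge3$, then $(T_{n,1}-m_n)/r^{2d-4}\vertk a_d^2\Lambda_1$. Here,
$\Lambda_1$ has the L\'evy distribution of $\frac\pi2(\E\sqrt{Q_1})^2N^{-2}$.
\end{enumerate}
\end{thm}

\begin{thm}\label{t3}{\rm(The linear statistic)} Under $H_0$, the following hold.
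\begin{enumerate}
\item[a)] If $0<\gamma<1/2$, then
$\widetilde T_{n,\gamma}/b_{n,2\gamma}\vertk\widetilde\Lambda_{2\gamma}$.
\item[b)] With $\tau_d^2=(1+2^{-d})(2\pi)^{d/2}\kappa_d$ and
$\theta_d=3^{-d/4}\pi^{(d+1)/2}/\Gamma(d/2)$,
\[
\frac{\widetilde T_{n,1/2}}{r^{\max(d/2,\,d-2)}}\vertk
\begin{cases}\tau_dN,&d\le3,\\ \tau_4N+\theta_4\mathcal C,&d=4,\\
\theta_d\mathcal C,&d\ge5.\end{cases}
\]
\item[c)] If $\gamma>1/2$, then $\widetilde T_{n,\gamma}\vertk{\rm N}(0,\sigma^2)$, where
\[
\sigma^2=2\pi^d\big\{(\gamma^2-\tfrac14)^{-d/2}+(\gamma^2+\tfrac14)^{-d/2}-2\gamma^{-d}\big\}.
\]
\end{enumerate}
\end{thm}

\begin{rem}\rm
Together with $T_{n,\gamma}\vertk\int W^2w_\gamma$ for $\gamma>1$, these theorems
cover all pairs $(\gamma,d)$. Theorem \ref{t3}\,c) is stated in \cite{hjm} for
$\gamma>1$, and its extension is easy. At the critical values, the bulk of the
sample causes fluctuations of order $r^{d/2}$. The extremes contribute $r^{2d-4}$
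to $T_{n,1}$ and $r^{d-2}$ to $\widetilde T_{n,1/2}$, which explains the role of the
dimension.
\end{rem}

\section{Consistency}\label{s5}
The next result needs no moment condition. It is the counterpart of Cs\"org\H{o}'s
theorem \cite{cs} for the BHEP test.

\begin{thm}\label{t4}
If the law of $X$ is absolutely continuous and not normal, then
$\liminf_nT_{n,\gamma}/n>0$ almost surely, for each $\gamma>0$.
\end{thm}

\noindent{\sc Proof}. Fix an outcome for which all $S_n$, $n>d$, are invertible and
the empirical laws $P_n$ of $X_1,\ldots,X_n$ converge weakly to the law $P$ of $X$.
Suppose that $T_{n,\gamma}/n\to0$ along a subsequence. The empirical law $\nu_n$ of
the $Y_{n,j}$ has mean zero and covariance matrix ${\rm I}_d$. Along a further
subsequence, therefore, $\nu_n\to\nu$ weakly and $R_nM_n\to1$ almost everywhere.

On the unit ball we have $R_n(t)\ge1-|t|^2/2\ge1/2$ and thus
$M_n\le2+2|R_nM_n-1|$. Hence $\int_{|t|\le1}M_n$ is bounded. Since
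$\int_{|t|\le1}\e^{t^\top y}\dd t\ge c\,\e^{|y|/2}$, it follows that
$\int\e^{|y|/2}\nu({\rm d}y)<\infty$. So $R_\nu=\lim R_n$ is real analytic on
$\RR^d$, and its zeros form a null set. Consequently, $M_n(t)$ has a finite limit for
almost every $t$. The set of $t$ for which $M_n(t)$ is bounded is convex, so it is
$\RR^d$. By uniform integrability, $M_n\to M_\nu<\infty$ everywhere, and $\nu$ has
mean zero and covariance matrix ${\rm I}_d$. By continuity $R_\nu M_\nu\equiv1$, and
(\ref{char}) yields $\nu={\rm N}_d(0,{\rm I}_d)$.

Now $P_n$ is the image of $\nu_n$ under $y\mapsto S_n^{1/2}y+\overline X_n$. If the
largest eigenvalue of $S_n$ tended to infinity along a subsequence, tightness of
$(P_n)$ would make the projections of $\nu_n$ on the corresponding eigenvectors
asymptotically degenerate, whereas they converge to ${\rm N}(0,1)$. So $S_n$ is
bounded, and by tightness so is $\overline X_n$. In the limit, $P$ is an affine image
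of $\nu$, which is a contradiction. \bewend

Fix a level in $(0,1)$, and let $q_n$ be the corresponding upper quantile of the null
distribution of $T_{n,\gamma}$.

\begin{thm}\label{t5}
The test with rejection region $\{T_{n,\gamma}>q_n\}$ is consistent against every
absolutely continuous alternative if $\gamma>2/3$, or if $\gamma=2/3$ and $d=1$. In
all other cases, its power tends to zero for some such alternative with bounded
support.
\end{thm}

\noindent{\sc Proof}. By Theorems \ref{t1} and \ref{t2}, $q_n$ is at most a power of
$\log n$ if $\gamma\ge1$. If $\gamma<1$, then $q_n/n$ has the exact order
$n^{2/\gamma-3}(\log n)^{(d-2)/\gamma}$. Theorem \ref{t4} gives the first assertion.

Let $X$ have the law ${\rm N}_d(0,{\rm I}_d)$ conditioned on the ball of radius $L$,
with covariance matrix $\sigma_L^2{\rm I}_d$. By dominated convergence, almost surely,
\[
T_{n,\gamma}/n\to\delta_L:=\sigma_L^d\int(R_XM_X-1)^2w_{\gamma\sigma_L^2}<\infty.
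\]
So the power tends to zero if $q_n/n\to\infty$. In the remaining case $\gamma=2/3$,
$d=2$, we have $\liminf q_n/n>0$, and it suffices to show that $\delta_L\to0$ as
$L\to\infty$. For large $L$ we have $\gamma\sigma_L^2\ge3/5$. Write
$R_XM_X-1=(R_X-\psi)M_X+(\psi M_X-1)$. The second term tends to zero boundedly. As for
the first, $|R_X-\psi|\le2\e^{-L^2/2}$, and Minkowski's inequality gives
$\|M_X\psi^{3/5}\|_2\le c\,\E\e^{5|X|^2/6}\le cL^2\e^{L^2/3}$. \bewend

\section{Conclusion}\label{s6}
For i.i.d.\ data in fixed dimension, the limit null laws of both statistics are now
known for all $\gamma$. The restriction $\gamma>1$ of \cite{hjm} is sharp for the
convergence of $T_{n,\gamma}$, whereas the threshold is $1/2$ for
$\widetilde T_{n,\gamma}$ and $2/3$ for universal consistency. Since the critical
normalizations are logarithmic, simulated quantiles remain advisable in practice. We
have not treated GARCH residuals.

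\section{Appendix: Technical proofs}\label{s7}
Subsection \ref{s71} derives Theorems \ref{t2}, \ref{t3} and \ref{t1} from five
propositions, which are proved in Subsection \ref{s72}. Throughout,
$X\sim{\rm N}_d(0,{\rm I}_d)$.

\subsection{Proofs}\label{s71}
Fix $\alpha,\eps\in(0,1]$, and write $b=b_{n,\alpha}$. The notation
$\Xi=o_\eps(x_n)$ means that
$\lim_{\eps\to0}\limsup_n\PP(|\Xi|>\delta x_n)=0$ for each $\delta>0$. By
\cite[Theorem 3.2]{bi}, terms $o_\eps(1)$ may be ignored when we take weak limits
first in $n$ and then in $\eps$.

With $F_n(s)=(U_n\psi^\alpha)(S_n^{1/2}s)$, we have
\begin{equation}\label{TF}
T_{n,\alpha}=\det S_n^{1/2}\,\|F_n\|_2^2,\qquad
\widetilde T_{n,\alpha/2}=\det S_n^{1/2}\int F_n,
\end{equation}
and $S_n={\rm I}_d+O_\PP(n^{-1/2})$. Put
\begin{gather*}
\GG_n(t)=\frac1{\sqrt n}\sum_j\big(\e^{\ii t^\top X_j}-\psi(t)\big),\quad
G_n={\rm Re}\,\GG_n,\quad M_n^\circ(t)=\frac1n\sum_j\e^{t^\top X_j},\\
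A_n=\sqrt n(\psi M_n^\circ-1),\quad F_n^\circ=(G_nM_n^\circ+A_n)\psi^\alpha,\quad
\ell_n(t)=\sqrt n\,t^\top\overline X_n\,\psi^\alpha(t).
\end{gather*}
Since $(S_n^{1/2}s)^\top Y_{n,j}=s^\top(X_j-\overline X_n)$, we obtain the identity
\begin{equation}\label{id}
U_n(S_n^{1/2}s)={\rm Re}\big\{z\,(\GG_nM_n^\circ+A_n)(s)+\sqrt n(z-1)\big\},\qquad
z=\e^{-(1+\ii)s^\top\overline X_n}.
\end{equation}
Let $\xi_j=\exp\{(|X_j|^2-r^2)/2\}$. The tail of $\e^{|X|^2/2}$ is regularly varying
with index $-1$. For fixed $u>0$ and $q>1$, Karamata's theorem therefore gives
\begin{equation}\label{kar}
\begin{gathered}
n\PP(\xi_1>u)\to\frac1u,\qquad n\E\,\xi_1^{1/2}\one\{\xi_1>u\}\to\frac2{\sqrt u},\\
n\E\,\xi_1^q\one\{\xi_1\le u\}\to\frac{u^{q-1}}{q-1}.
\end{gathered}
\end{equation}
In particular, $\max_j\xi_j=O_\PP(1)$. Put $\psi_j(t)=\psi^\alpha(t-X_j/\alpha)$.
Completing the square yields $M_n^\circ\psi^\alpha=b\sum_j\xi_j^{1/\alpha}\psi_j$, so
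the extremes enter $F_n^\circ$ through
\[
J_n=b\,G_n\sum_{j:\,\xi_j>\eps}\xi_j^{1/\alpha}\psi_j.
\]

For $\alpha=1$, where $b\sim a_dr^{d-2}$, we need a finer decomposition. Put
$K=\log r$, $r(u)=(r^2+2\log u)^{1/2}$, $\mu_u(t)=\PP(|X+t|\le r(u))$ and
\[
f_j(t)=\e^{t^\top X_j}\psi(t)\one\{\xi_j\le\eps\},\qquad
\zeta_j(t)=\mu_\eps(t)\cos(t^\top X_j)+\e^{t^\top X_j-|t|^2}\one\{\xi_j\le K\}.
\]
Then $\E f_j=\mu_\eps$. Let $\eta_j=\zeta_j-\E\zeta_j$ and
\[
\Sigma_n=\frac1{\sqrt n}\sum_j\eta_j,\quad D_n=\frac{G_n}n\sum_j(f_j-\mu_\eps),\quad
\rho_n(t)=\sqrt n\,\E\,\e^{t^\top X_1-|t|^2}\one\{\xi_1>K\}.
\]
We have
\begin{equation}\label{dec}
F_n^\circ=A_n\psi+G_n\mu_\eps+D_n+J_n=\Sigma_n-\rho_n+D_n+J_n,
\end{equation}
where the second equality holds on $\{\max_j\xi_j\le K\}$, an event whose probability
tends to one. To express that $D_n$ and $J_n$ live near the sphere of radius $r$, we
use the Hilbert norm
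\[
\|f\|_\omega^2=\int f^2\omega+\Big(\int f\Big)^2,\qquad
\omega(t)=\exp\big(\big||t|-r\big|\big).
\]

\noindent{\sc Proof} of Theorem \ref{t2}. a) Let $\alpha=\gamma<1$. Since
$\|\ell_n\|_*=O_\PP(1)$ and $b\to\infty$, Propositions \ref{p1} and \ref{p2} give
\begin{equation}\label{sub}
\|F_n-J_n\|_*=o_\eps(b).
\end{equation}
Apply (\ref{TF}) and Proposition \ref{p5}, and let $\eps\to0$.

b), c) Let $\alpha=1$. By (\ref{loo}) below, $\E|G_nM_n^\circ\psi|\le\sqrt5$
pointwise. Also $\E(A_n\psi)^2\le1$, and hence
$\langle F_n^\circ,\ell_n\rangle=O_\PP(1)$. By (\ref{dec}) and Propositions \ref{p3}
and \ref{p4}, $\|F_n^\circ\|_2=O_\PP(r^{d/2}+b)$. So (\ref{TF}) and Proposition
\ref{p2} yield $T_{n,1}=\|F_n^\circ\|_2^2+O_\PP(1)$. Expand the square by means of
(\ref{dec}). The terms containing $\rho_n$ are $o_P(\sqrt b\,(r^{d/2}+b))$. These
terms and $\langle\Sigma_n,J_n\rangle$ are $o_\PP(r^{d-1}+b^2)$, by Proposition
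\ref{p3} and because $bK=o(r^{d-1})$. Thus
\begin{equation}\label{exp}
T_{n,1}=\|\Sigma_n\|_2^2+2\langle\Sigma_n,D_n\rangle+\|D_n+J_n\|_2^2
+o_\PP(r^{d-1}+b^2)+O_\PP(1).
\end{equation}
Since $\E\Sigma_n^2(t)\le\E\zeta_1^2(t)\le4$, we have, uniformly in $\eps$,
\[
|\langle\Sigma_n,D_n\rangle|\le\|\Sigma_n\omega^{-1/2}\|_2\|D_n\|_\omega,\qquad
\E\|\Sigma_n\omega^{-1/2}\|_2^2\le cr^{d-1}.
\]
If $d\le2$, take $\eps=1$. By Proposition \ref{p3}, all terms in (\ref{exp}) after
the first are $o_\PP(r^{d/2})$, and Proposition \ref{p4} gives b).

If $d\ge3$, then $r^{d-1}=O(b^2)$ and $r^{d/2}=o(b^2)$. Hence
$\|\Sigma_n\|_2^2=m_n+o_\PP(b^2)$ and $\langle\Sigma_n,D_n\rangle=o_\eps(b^2)$. By
Proposition \ref{p5}, the weak limit of $\|J_n\|_2^2/b^2$ is bounded by $\Lambda_1$
for each $\eps$, so that $\|D_n+J_n\|_2^2=\|J_n\|_2^2+o_\eps(b^2)$. Letting
$\eps\to0$, we obtain $(T_{n,1}-m_n)/b^2\vertk\Lambda_1$. The law of $\Lambda_1$
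follows from (\ref{camp}) and $\E\exp(-uN^{-2})=\e^{-\sqrt{2u}}$. \bewend

\noindent{\sc Proof} of Theorem \ref{t1}. Let $B$ be a closed ball. The summands of
$A_n$ and $\GG_n$ are Lipschitz on $B$ with square integrable Lipschitz constants, so
they obey the CLT in the supremum norm \cite[Example 19.7]{vdv}. By (\ref{id}),
uniformly on $B$,
\[
U_n(S_n^{1/2}s)=\frac1{\sqrt n}\sum_j\Big\{\psi(s)\e^{s^\top X_j}
+\frac{\cos(s^\top X_j)}{\psi(s)}-2-s^\top X_j\Big\}+o_\PP(1).
\]
These summands, which already appear in \cite{hjm}, have covariance kernel $C$. As
$S_n\to{\rm I}_d$, we get $U_n\vertk W$ in the supremum norm on every ball. Hence
$U_n$ converges in distribution in $\LL(w)$ if, and only if,
\begin{equation}\label{tail}
\lim_{L\to\infty}\limsup_n\PP\Big(\int_{|t|>L}U_n^2w>\delta\Big)=0
\quad\text{for each }\delta>0,
\end{equation}
and the limit is then $W$. Take $\alpha=\eps=1$. With probability tending to one, the
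eigenvalues of $S_n^{1/2}$ lie in $[1/2,2]$, and then
\begin{equation}\label{sand}
2^{-d}\!\int_{|s|>2L}\!F_n^2(s)v(2|s|)\dd s\le\int_{|t|>L}\!U_n^2w
\le2^d\!\int_{|s|>L/2}\!F_n^2(s)v(|s|/2)\dd s.
\end{equation}

Assume (i) and (ii). Since $v$ is bounded, Proposition \ref{p2} allows us to replace
$F_n$ on the right by $A_n\psi+G_n\mu_1-\ell_n+D_n+J_n$. The first three terms have
second moments at most one at each point, so (i) and Markov's inequality take care of
them. Moreover, $v(|s|/2)\le\{v(r/4)+v(0)\e^{-r/2}\}\omega(s)$, and the expression in
braces is $o(b^{-2})$ by (ii). As $\|D_n+J_n\|_\omega=O_\PP(b)$ by Proposition
\ref{p3}, we obtain (\ref{tail}).

Conversely, suppose that $U_n$ converges. Then $W$ is a Gaussian element of $\LL(w)$,
whence $\int C(t,t)w(t)\dd t<\infty$. This is (i), and (ii) follows if $d\le4$. Let
$d\ge5$. By (\ref{dec}) and Propositions \ref{p2}--\ref{p4},
$\|F_n-D_n-J_n\|_2=O_\PP(r^{d/2})=o_\PP(b)$. Outside the annulus $\{r/2<|s|<2r\}$ we
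have $\omega\ge\e^{r/2}$, so the integral of $F_n^2$ over that region is
$o_\PP(b^2)$. Since $m_n=o(b^2)$, Theorem \ref{t2}\,c) gives
\[
b^{-2}\int_{r/2<|s|<2r}F_n^2\vertk\Lambda_1>0.
\]
By (\ref{tail}), the middle term of (\ref{sand}) with $L=r/4$ is $o_\PP(1)$. Hence
$b^2v(4r)\to0$. Because $r_{n+1}/r_n\to1$ and $v$ is monotone, (ii) follows. \bewend

\noindent{\sc Proof} of Theorem \ref{t3}. Part a) follows from (\ref{TF}),
(\ref{sub}) and Proposition \ref{p5}, with $\alpha=2\gamma$. For b), take $\alpha=1$.
By (\ref{TF}), (\ref{dec}), $\int\ell_n=0$ and Propositions \ref{p2}--\ref{p4},
\[
\widetilde T_{n,1/2}=\int\Sigma_n+\int J_n+o_\eps(b)+o_\PP(r^{d/2}).
\]
The ratio $b/r^{d/2}$ tends to $0$, $a_4$ or $\infty$ according as $d\le3$, $d=4$ or
$d\ge5$. Now apply the joint convergence in Proposition \ref{p5} and let $\eps\to0$.
For $d\ge4$, (\ref{camp}) shows that $a_d\widetilde\Lambda_1$ is Cauchy with scale
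$a_d\frac\pi2\E|H_1|=\theta_d$.

For c), choose $1<\gamma'<2\gamma$. By the Cauchy--Schwarz inequality,
$f\mapsto\int fw_\gamma$ is continuous on $\LL(w_{\gamma'})$. Theorem \ref{t1} gives
a normal limit with variance
$\iint C(s,t)w_\gamma(s)w_\gamma(t)\dd s\dd t=\sigma^2$. \bewend

\subsection{Some auxiliary results}\label{s72}
Separating the $j$th summand of $\GG_n$ from the others shows that
\begin{equation}\label{loo}
\E\big[\,|\GG_n(t)|^2\mid X_j\big]\le1+4/n\le5,\qquad t\in\RR^d.
\end{equation}
Hence $\E[\,\|\GG_n\psi_j\|_*\mid X_j]\le c$ and
$\E[\,\|G_n\psi_j\|_\omega\mid X_j]\le c\|\psi_j\|_\omega$.

\begin{prop}\label{p1}
We have $\|(\GG_nM_n^\circ+A_n)\psi^\alpha\|_*=O_\PP(n^{1/8}b)$. If $\alpha<1$, then
$\|F_n^\circ-J_n\|_*=o_\eps(b)$.
\end{prop}

\noindent{\sc Proof}. For fixed $u>0$, (\ref{loo}) gives
\[
\E\Big\|\GG_n\sum_{j:\,\xi_j\le u}\xi_j^{1/\alpha}\psi_j\Big\|_*
\le c\,n\E\,\xi_1^{1/\alpha}\one\{\xi_1\le u\}.
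\]
The right-hand side tends to $cu^{1/\alpha-1}$ if $\alpha<1$, and it equals
$c\,r(u)^d/b=O(r^2)$ if $\alpha=1$. Taking $u$ large, we get
$\|\GG_nM_n^\circ\psi^\alpha\|_*=O_\PP(r^2b)$. Taking $u=\eps$, we get
$\|G_nM_n^\circ\psi^\alpha-J_n\|_*=o_\eps(b)$ for $\alpha<1$.

Next, let $1<p<1+\alpha'<1+\alpha$ and $h_j(t)=\e^{t^\top X_j}\psi^{1+\alpha'}(t)$.
Then $\|h_j\|_2=c\exp\{|X_j|^2/(2+2\alpha')\}$ has a finite $p$th moment. Since
$p\le2$, symmetrization yields
\[
\E\Big\|\sum_j(h_j-\E h_j)\Big\|_2^p\le2^p\,\E\Big(\sum_j\|h_j\|_2^2\Big)^{p/2}\le cn.
\]
Thus $\|A_n\psi^\alpha\|_*\le c\|A_n\psi^{\alpha'}\|_2=O_\PP(n^{1/p-1/2})$. For $p$
close to $1+\alpha$, this is $O_\PP(n^{1/8}b)$ if $\alpha=1$. It is $o_\PP(b)$ if
$\alpha<1$, because then $1/(1+\alpha)-1/2<1/\alpha-1$. \bewend

\begin{prop}\label{p2}
We have $\|F_n-F_n^\circ+\ell_n\|_*=O_\PP(n^{-1/4}b)$.
\end{prop}

\noindent{\sc Proof}. Let $z$ be as in (\ref{id}). Uniformly in $|s|\le16r/\alpha$,
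each of the quantities $z-1$, $\sqrt n\{{\rm Re}(z-1)+s^\top\overline X_n\}$ and
$\psi^\alpha(S_n^{1/2}s)/\psi^\alpha(s)-1$ is $O_\PP(r^2n^{-1/2})$. On this ball,
therefore,
\[
|F_n-F_n^\circ+\ell_n|\le O_\PP(r^3n^{-1/2})\,\big(1+|\GG_nM_n^\circ+A_n|\big)\psi^\alpha,
\]
and Proposition \ref{p1} applies; note that $b\ge c/r$. With probability tending to
one, $S_n\ge{\rm I}_d/2$, and all $|X_j|$ and $|X_j-\overline X_n|$ are at most $2r$.
Outside the ball, $|F_n|$, $|F_n^\circ|$ and $|\ell_n|$ are then bounded by
$2\sqrt n\,\e^{2r|s|-\alpha|s|^2/4}\le2\sqrt n\,\e^{-\alpha|s|^2/8}$. This region
contributes $O(\sqrt n\,\e^{-16r^2/\alpha})=O(n^{-1})$. \bewend

\begin{prop}\label{p3}
Let $\alpha=1$. Then $\limsup_n\E\|D_n\|_\omega/b\le c\,\eps^{1/4}$, with $c$ free of
$\eps$. Moreover,
\[
\|J_n\|_\omega=O_\PP(b),\qquad
\langle\Sigma_n,J_n\rangle=O_\PP\big(b(1+\sqrt{bK})\big),\qquad
\|\rho_n\|_*=o(\sqrt b).
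\]
\end{prop}

\noindent{\sc Proof}. From $\omega(t)\le\omega(x)\e^{|t-x|}$ we get
$\|\psi_j\|_\omega^2\le c\,\omega(X_j)$. If $\xi_j\le1$ and $r\ge4$, then
$0\le r-|X_j|\le(r^2-|X_j|^2)/r$, so that $\omega(X_j)\le\xi_j^{-1/2}$. Since
$f_j=nb\,\xi_j\psi_j\one\{\xi_j\le\eps\}$, it follows that
$\|f_j\|_\omega\le c\,nb\,\xi_j^{3/4}\one\{\xi_j\le\eps\}$. Write
\[
D_n=n^{-3/2}\sum_{i,j}g_i(f_j-\mu_\eps),\qquad g_i(t)=\cos(t^\top X_i)-\psi(t),
\]
and note that $|g_i|\le2$ and $f_j\ge0$. Two terms with $i\ne j$ are orthogonal unless
they have the same set of indices. So the sum of these terms has a mean squared norm
of at most
\[
\frac cn\,\E\|f_1\|_\omega^2\le c\,b^2\,n\E\,\xi_1^{3/2}\one\{\xi_1\le\eps\}
\sim2c\,b^2\sqrt\eps.
\]
The terms with $i=j$ have a total mean norm of at most
\[
4n^{-1/2}\E\|f_1\|_\omega\le cn^{-1/2}\e^{r/2}\,\E\,\e^{|X|^2/2}\one\{|X|\le r\}
=O(n^{-1/2}\e^{r/2}r^d)=o(b).
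\]
This proves the bound for $D_n$.

Next, $\e^{t^\top X_j-|t|^2}=\sqrt{nb\xi_j}\,\e^{-|t-X_j/2|^2}$. Hence
$\|\rho_n\|_*\le c\sqrt b\,n\E\,\xi_1^{1/2}\one\{\xi_1>K\}$, which is $o(\sqrt b)$ by
(\ref{kar}) since $K\to\infty$. The same identity gives
\begin{equation}\label{eta}
\|\eta_j\|_*\le c\big(r^d+\sqrt{nb\xi_j}\,\one\{\xi_j\le K\}\big)\le c\sqrt{nbK}.
\end{equation}
To bound $J_n$, we may keep only the indices with $\eps<\xi_j\le u$, for a large fixed
$u$. Their expected number is bounded, and $\omega(X_j)\le c$ for each of them. So
(\ref{loo}) yields $\|J_n\|_\omega=O_\PP(b)$. Finally,
$\E[\Sigma_n^2(t)\mid X_j]\le4+\eta_j^2(t)/n$. Together with (\ref{loo}), (\ref{eta})
and the Cauchy--Schwarz inequality, this gives
$\E[\int|\Sigma_nG_n|\psi_j\mid X_j]\le c(1+\sqrt{bK})$, and the bound for
$\langle\Sigma_n,J_n\rangle$ follows. \bewend

\begin{prop}\label{p4} Let $\alpha=1$.
\begin{enumerate}
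\item[a)] We have $\|\Sigma_n\|_2^2=m_n+r^{d/2}\Xi_n+o_\PP(r^{d-1})+O(1)$, where
$\Xi_n=O_\PP(1)$. If $d\le2$, then
$\Xi_n\vertk{\rm N}(0,(1+2^{2-d})\pi^{d/2}\kappa_d)$.
\item[b)] The variable $r^{-d/2}\int\Sigma_n$ is a sum of i.i.d.\ centered terms that
are uniformly $o(1)$. Its variance tends to $\tau_d^2$, and its covariance with
$G_n(x)$ tends to zero uniformly in $x$.
\end{enumerate}
\end{prop}

\noindent{\sc Proof}. Let $\KK$ denote both the covariance kernel and the covariance
operator of $\eta_1$. Exponential tilting gives $\KK=\KK_1+\KK_2+\KK_3$, where
\begin{align*}
\KK_1(s,t)&=\tfrac12\mu_\eps(s)\mu_\eps(t)\{\psi(s-t)+\psi(s+t)\},\\
\KK_2(s,t)&=\psi(s-t)\mu_K(s+t),\\
\KK_3(s,t)&=\mu_\eps(s)\psi(t)h_t(s)+\mu_\eps(t)\psi(s)h_s(t)-\E\zeta_1(s)\,\E\zeta_1(t)
\end{align*}
and $h_t(s)=\E\cos(s^\top(X+t))\one\{|X+t|\le r(K)\}$. We have
$|\E\zeta_1|\le2\psi$, $|h_t|\le1$ and, by Plancherel's theorem, $\|h_t\|_2\le c$.
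Hence $\int|\KK_3(t,t)|\dd t$ and $\iint\KK_3^2$ are bounded, and
$\iint|\KK_3|=O(r^{d/2})$. By Schur's test for $\KK_1+\KK_2$, the operator norm of
$\KK$ is bounded.

Let $u\in\{\eps,K\}$, so that $r(u)=r+o(1)$, and let $B$ be the centered ball of radius
$r(u)$. Then $\int\mu_u={\rm vol}\,B$ and
$\int\mu_u^2=\E\,{\rm vol}(B\cap(B+\sqrt2X))$. By slicing parallel to $y$, we see that
${\rm vol}(B\setminus(B+y))$ is bounded by, and asymptotic to,
$\kappa_{d-1}r(u)^{d-1}|y|$. Since $\sqrt2\kappa_{d-1}\E|X|=d\kappa_d/\sqrt\pi$, we
obtain
\[
\tr\KK=\tfrac12\int\mu_\eps^2+2^{-d}\int\mu_K+O(1)=m_n+o(r^{d-1})+O(1).
\]
For fixed $x$ and $|y|\ne1$ we have $\mu_u(ry+x)\to\one\{|y|<1\}$, and
$\mu_u(ry)\le c\,\e^{-|y|}$. After rescaling, dominated convergence shows that
$r^{-d}\iint\KK_1\to(2\pi)^{d/2}\kappa_d$ and
$r^{-d}\iint\KK_2\to2^{-d}(2\pi)^{d/2}\kappa_d$. Likewise, the integrals of $\KK_1^2$,
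$2\KK_1\KK_2$ and $\KK_2^2$, divided by $\pi^{d/2}\kappa_dr^d$, tend to $1/2$, $2^{-d}$
and $2^{-d}$. Therefore
\begin{equation}\label{trk}
\iint\KK\sim\tau_d^2r^d,\qquad2\tr\KK^2\sim(1+2^{2-d})\pi^{d/2}\kappa_dr^d.
\end{equation}

The first two claims of b) follow from (\ref{eta}), $bK=o(r^d)$ and (\ref{trk}). For
the third, note that
\begin{equation}\label{cov}
\E G_n(s)G_n(t)=\tfrac12\{\psi(s-t)+\psi(s+t)\}-\psi(s)\psi(t),
\end{equation}
and that the second summand of $\zeta_1(t)$ is nonnegative with mean at most $\psi(t)$.
Thus ${\rm Cov}(\int\zeta_1,\cos(x^\top X_1))$ is bounded in $n$ and $x$.

For a), we use the martingale method for degenerate $U$-statistics, as in \cite{ha}.
With $s_k=\sum_{j<k}\eta_j$ and $\Delta_k=2n^{-1}\langle\eta_k,s_k\rangle$,
\[
\|\Sigma_n\|_2^2=\frac1n\sum_j\|\eta_j\|_2^2+\sum_k\Delta_k.
\]
The first term has mean $\tr\KK$. By (\ref{eta}) and (\ref{kar}), its variance is at
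most $c(r^{4d}/n+b^2n\E\,\xi_1^2\one\{\xi_1\le K\})=O(b^2K^2)=o(r^{2d-2})$. The second
term is a martingale with variance $2(1-1/n)\tr\KK^2$, and we call it $r^{d/2}\Xi_n$.

Let $d\le2$ and $\lambda=bK$, so that $\lambda^2=o(r^d)$. By (\ref{eta}), (\ref{trk})
and the bound on the operator norm,
\[
\tr\KK^4\le cr^d,\quad\E\langle\KK\eta_1,\eta_1\rangle^2\le cn\lambda r^d,\quad
\E\langle\eta_1,\eta_2\rangle^4\le cn^2\lambda^2r^d.
\]
The conditional variances of the $\Delta_k$ add up to
$4n^{-2}\sum_k\langle\KK s_k,s_k\rangle$, and
\[
{\rm Var}\langle\KK s_k,s_k\rangle\le n\E\langle\KK\eta_1,\eta_1\rangle^2+2n^2\tr\KK^4
\le cn^2(1+\lambda)r^d.
\]
So this sum equals $2\tr\KK^2+o_\PP(r^d)$. Furthermore,
\[
\sum_k\E\Delta_k^4\le\frac{16}{n^3}\big\{n\E\langle\eta_1,\eta_2\rangle^4
+3n^2\E\langle\KK\eta_1,\eta_1\rangle^2\big\}\le c(\lambda^2+\lambda)r^d=o(r^{2d}).
\]
These are the variance and Lyapunov conditions of the martingale CLT
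\cite[Corollary 3.1]{hh}, and (\ref{trk}) completes the proof. \bewend

\begin{prop}\label{p5}
Let $(\widetilde\Lambda_{\alpha,\eps},\Lambda_{\alpha,\eps})$ be given by (\ref{ser})
if $d\ge2$ and by (\ref{ser1}) if $d=1$, with all sums restricted to
$\Gamma_k<1/\eps$. Then, for $0<\alpha\le1$,
\[
\Big(b^{-1}\int J_n,\ b^{-2}\|J_n\|_2^2\Big)\vertk
(\widetilde\Lambda_{\alpha,\eps},\Lambda_{\alpha,\eps}).
\]
If $\alpha=1$, this holds jointly with $r^{-d/2}\int\Sigma_n\vertk\tau_dN$, where $N$
is independent of the limit pair.
\end{prop}

\noindent{\sc Proof}. We first separate $G_n$ from the extremes. Let
$B=\{|x|\le r(\eps)\}$. Independently of each other and of the sample, let $X_j^*$
have the law ${\rm N}_d(0,{\rm I}_d)$, and let $X_j^{**}$ have this law conditioned on
$B$. Put
\[
X_j'=\begin{cases}X_j^*,&X_j^*\notin B,\\ X_j,&X_j^*\in B,\ X_j\in B,\\
X_j^{**},&X_j^*\in B,\ X_j\notin B.\end{cases}
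\]
The $X_j'$ are i.i.d.\ standard normal and independent of
$(X_j\one\{X_j\notin B\})_{j\le n}$. By (\ref{kar}), $X_j'\ne X_j$ for only $O_\PP(1)$
indices. Define $G_n'$ and $\Sigma_n'$ from the $X_j'$. Then
$\sup|G_n-G_n'|=O_\PP(n^{-1/2})$, and for $\alpha=1$, (\ref{eta}) gives
$\int(\Sigma_n-\Sigma_n')=O_\PP(\sqrt{bK})=o_\PP(r^{d/2})$. We may thus replace $G_n$
and $\Sigma_n$ by $G_n'$ and $\Sigma_n'$.

By (\ref{kar}), the number and the values of the $\xi_j>\eps$ converge in distribution
to those of the points $1/\Gamma_k>\eps$. The directions $X_j/|X_j|$ are i.i.d.\
uniform and independent of the $\xi_j$. We condition on the observations outside $B$.
By Skorokhod's representation, we may assume that their number is fixed and that their
$\xi$-values and directions converge. Denote the corresponding points $X_j/\alpha$ by
$x_1,\ldots,x_k$.

If $d\ge2$, then almost surely no two limit directions are equal or opposite. Hence
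$|x_i|\to\infty$, and $|x_i\pm x_l|\to\infty$ for $i\ne l$. By (\ref{cov}) and
Lindeberg's theorem, the finite-dimensional distributions of
$(G_n'(x_i+\cdot))_{i\le k}$ converge to those of $(Z_i)_{i\le k}$. For $\alpha=1$,
Proposition \ref{p4}\,b) allows us to adjoin $r^{-d/2}\int\Sigma_n'$, with an
independent limit. We have $\E G_n'(t)^2\le1$ and
$\E(G_n'(s)-G_n'(t))^2\le|s-t|^2$, and the same holds for $Z_i$. So the integrals
\[
\int G_n'(x_i+t)\psi^\alpha(t)\dd t,\qquad\int G_n'(x_i+t)^2\psi^{2\alpha}(t)\dd t
\]
are approximated in mean by finite Riemann sums, uniformly in $n$. They therefore
converge jointly to $(H_i,Q_i)_{i\le k}$. The mixed terms in $b^{-2}\|J_n\|_2^2$ are
nonnegative, with means of order $\exp(-\alpha|x_i-x_l|^2/4)\to0$. This proves the
assertion for $d\ge2$.

If $d=1$, then $|x_i|-r/\alpha\to0$. Since $\E G_n'(t)^2\le1$, we may replace each
$x_i$ by $\pm r/\alpha$, according to its sign. As $G_n'$ is even, the two integrals
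above have the same values at $r/\alpha$ and at $-r/\alpha$. The preceding argument
now applies with the single pair $(H_1,Q_1)$ and gives (\ref{ser1}). \bewend

\end{document}
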